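\documentclass[11pt]{article}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\beats}{\mathrel{\rhd}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\wintable}[8]{\begin{array}{c|cc} & #3 & #4\\ \hline #1 & #5 & #6\\ #2 & #7 & #8\end{array}}

\title{Which Voting Rules Guarantee Equilibrium Nominations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several parties each nominate one candidate, and a deterministic voting rule elects one nominee from the voters' rankings. We ask which rules guarantee that this game has a pure Nash equilibrium \emph{robustly}, that is, also when parties have arbitrarily weak preferences about who wins if they lose. For any number of parties and an odd number of voters, we prove a converse of the median voter theorem: on 1-D Euclidean, single-peaked, or single-crossing profiles, an anonymous, neutral, Pareto-efficient rule gives this guarantee if and only if it elects the Condorcet winner. This follows from a classification of the neutral, efficient rules with the guarantee on every domain that contains the 1-D Euclidean profiles and has some simple closure properties. On unrestricted profiles, the only efficient rules with the guarantee are dictatorships, even without neutrality. Both results fail if parties care about nothing but winning: voting by successive vetoes then always has an equilibrium. For such parties we recover the single-peaked characterisation among the rules that elect majority winners and ignore nominees without first-place votes.
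\end{abstract}

\section{Introduction}

Suppose that a town is rewriting the law by which it elects its mayor. Each party will put one name on the ballot, and its best choice depends on the names put forward by the others. Under the old law the parties kept replacing their nominees in response to each other, so the outcome depended on who moved last. The town would like a voting rule under which the nominations can always settle. What are its options?

\citet{FKLST25} modelled this situation as a game among the parties and asked when it is guaranteed to have a pure Nash equilibrium. For Plurality, they found that the guarantee fails even if voters and candidates lie on a line. \citet{CRSSW26} showed that, for unrestricted preferences, it also fails for Veto, Borda, Copeland, Maximin and Schulze. These results treat one rule at a time, and they leave open whether a better designed rule could succeed. We consider all deterministic single-winner rules on ranked ballots at once.

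\paragraph{Our Contribution.}
The answer depends on what losing parties want. Consider three parties and two voters. Voter $v_1$ strikes out her least preferred nominee, and $v_2$ chooses between the other two. If parties care only about winning, this rule always has an equilibrium (Proposition~\ref{prop:elimination}). Now take the parties $A=\{a,a'\}$, $B=\{b,b'\}$ and $\{w\}$, with the following votes and resulting winners:
\[
\begin{aligned}
v_1&: a\succ b\succ w\succ a'\succ b',\\
v_2&: a'\succ w\succ a\succ b\succ b',
\end{aligned}
\qquad\qquad
\wintable{a}{a'}{b}{b'}{a}{w}{w}{a'}
\]
Party $B$ never wins. The nominations $(a,b)$ form an equilibrium only because $B$ is exactly indifferent between its opponents. If $B$ has the slightest preference for $w$ over $A$, there is no equilibrium. We call a rule \emph{robustly stable} if it guarantees an equilibrium also after small perturbations of the parties' utilities. Our results, which hold for any number of parties, are as follows.

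\begin{enumerate}
\item We classify the robustly stable rules, among the neutral and Pareto-efficient ones, on every \emph{rich} domain (Theorem~\ref{thm:main}). Rich domains include the Euclidean, single-peaked and single-crossing ones. For an anonymous rule and an odd number of voters, the classification says that the domain has no majority cycles and the rule always elects the Condorcet winner (Corollary~\ref{cor:condorcet}). Every neutral, efficient rule outside the classification fails in an election where only two parties have a choice, each between two candidates, and where at most one party has a slight sympathy for one opponent.

\item On unrestricted profiles, every Pareto-efficient, robustly stable rule is dictatorial (Theorem~\ref{thm:dictator}). Neutrality is not assumed.

\item If parties care only about winning, both results fail, because a large family of elimination rules always has equilibria (Proposition~\ref{prop:elimination}). Still, consider the rules that elect majority winners and ignore nominees without first-place votes, as Plurality, the two-round system and instant runoff do. For an odd number of voters, such a rule guarantees an equilibrium on single-peaked profiles if and only if it elects the Condorcet winner there (Theorem~\ref{thm:office}).
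\end{enumerate}

\begin{remark}
The first two results can also be stated without utilities. \citet{FKLST25} turned to equilibria because a \emph{necessary president}, who wins against all opposing nominations, may not exist. They also proposed the study of \emph{powerful} coalitions, which can secure the office for one of their members. Under the assumptions of either result, three guarantees turn out to be equivalent: that equilibria exist robustly, that every coalition or its complement is powerful, and that a necessary president exists.
\end{remark}

\paragraph{Related Literature.}
Elections with party nominees were introduced by \citet{FGLLM16}. The work closest to ours is that of \citet{FKLST25} and \citet{CRSSW26}, which is mainly about the complexity of deciding whether an equilibrium exists. The latter paper also shows that one always exists under Approval Voting, which does not use ranked ballots. Related games on a line were studied by \citet{HLST21}, \citet{DEG22} and \citet{SORR17}. The observation that a Condorcet winner stabilises electoral competition goes back to \citet{Downs57} and \citet{Black58}, and \citet{Cox87} compared the equilibria of several families of rules in multi-candidate competition. Our contribution is the converse direction.

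In strategic candidacy, candidates have preferences about the winner and decide whether to run. \citet{DJL01} proved that, if candidates do not vote, the only unanimous rules under which it is always an equilibrium for \emph{everyone} to run are dictatorships; \citet{Sam07} studied this requirement for single-peaked preferences. The requirement is an independence condition, since it says that the withdrawal of a loser never changes the winner. Likewise, the characterisations of majority rule on restricted domains by \citet{DM08,DM20} assume independence of irrelevant alternatives. We assume only that \emph{some} equilibrium exists, and independence is a conclusion. The corresponding statement for candidacy games is false: with an odd number of voters, they always have an equilibrium under Copeland's rule \citep{LMPC13}.

Our proofs use clones in the sense of \citet{Tid87} and the common device of adding a candidate whom everybody ranks last (see, e.g., \citealp{LMPC13}). The role of $2\times2$ subgames in the existence of saddle points is due to \citet{Sha64}. The link between equilibrium existence and the power of complementary players is due to \citet{Gur75}, for two-person game forms.

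Results marked with $\star$ are proved in the appendix.

\section{Preliminaries}

\subsection{Nomination Games}

We write $[m]=\{1,\dots,m\}$. We fix a set $V$ of $n\geq1$ voters and a number $k\geq2$ of parties. A \emph{profile} over a finite set $C$ of candidates gives each voter $v$ a strict ranking $\succ_v$ of $C$. Let $V(x,y)=\{v\in V: x\succ_v y\}$. Candidate $x$ \emph{dominates} $y$ if $V(x,y)=V$, and is the \emph{Condorcet winner} if $|V(x,y)|>n/2$ for all $y\neq x$.

An \emph{election} is a profile together with a partition of $C$ into non-empty parties $P_1,\dots,P_k$. A \emph{nomination scheme} selects one \emph{nominee} from each party. A \emph{rule} $f$ maps profiles over $[k]$ to elements of $[k]$. It is applied to the voters' rankings of the nominees, and so determines one winning party and nominee for each scheme. A rule is
\begin{itemize}
\item \emph{efficient} if the winner is never dominated by another nominee;
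\item \emph{neutral} if the winning nominee does not depend on the labels of the parties;
\item \emph{anonymous} if the winner does not depend on the names of the voters;
\item \emph{dictatorial} if there is a voter whose favourite nominee always wins.
\end{itemize}
A neutral rule assigns a winner to any set of $k$ candidates in a profile. If two such sets are \emph{isomorphic}, meaning that a bijection between them preserves each voter's ranking, then their winners correspond. Any neutral, efficient rule that allows ties fits this framework once the ties are broken by a fixed voter's ranking; see also Remark~\ref{rem:ties}.

Each party $P_i$ has a utility function $u_i\colon C\to\mathbb{R}$, evaluated at the winner. A scheme is an \emph{equilibrium} if no party can increase its utility by changing its nominee. The \emph{office utilities}, used by \citet{FKLST25}, are $u_i(c)=1$ for $c\in P_i$ and $u_i(c)=0$ otherwise. We say that $P_i$ has the \emph{ally} $P_j$, where $j\neq i$, if its office utility is raised to some $\varepsilon\in(0,1)$ on $P_j$. The value of $\varepsilon$ does not affect the equilibria.

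A \emph{domain} $\D$ is a class of profiles of the voters in $V$, over candidate sets of any size. An election is in $\D$ if its profile is. When we work on a domain, a rule needs to be defined, and to satisfy the axioms, only there.

\begin{definition}
A rule is \emph{stable} on $\D$ if every election in $\D$ has an equilibrium under the office utilities. It is \emph{robustly stable} on $\D$ if every election in $\D$ has an equilibrium under all utilities sufficiently close to the office utilities.
\end{definition}

The equilibrium is allowed to depend on the utilities. A set of parties is \emph{powerful} if it can choose its nominees so that one of them wins whatever the other parties do. A \emph{necessary president} is a candidate who wins in every scheme in which she is nominated.

\subsection{Structured Preferences}
\label{sec:domains}

A profile is \emph{single-peaked} if the candidates can be arranged on an axis so that each voter's preference decreases as one moves away from her top candidate in either direction. It is \emph{single-crossing} if the voters can be ordered so that every set $V(x,y)$ is a prefix or a suffix. It is \emph{$d$-D Euclidean} if voters and candidates can be placed in $\mathbb{R}^d$ so that each voter ranks the candidates by strictly increasing distance. Every 1-D Euclidean profile is single-peaked and single-crossing. For odd $n$, the majority relation of a single-peaked or single-crossing profile is transitive, and in the single-peaked case the Condorcet winner is the median of the voters' top candidates \citep{Black58,ELP22}.

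Given a profile $\Pi$, a candidate $x$, a set $T\subseteq V$ and $m\geq1$, let $\Pi[x,T,m]$ be the profile in which $x$ is replaced, in every vote, by a block of \emph{clones} $x_1,\dots,x_m$. Voters in $T$ rank the clones $x_1\succ\dots\succ x_m$, and all other voters rank them in reverse.

\begin{definition}
A domain $\D$ is \emph{rich} if the following conditions hold.
\begin{itemize}
\item[\textup{(R1)}] $\D$ contains all 1-D Euclidean profiles. It is closed under renaming candidates, deleting candidates, and adding a candidate whom every voter ranks last.
\item[\textup{(R2)}] For every $\Pi\in\D$ and all distinct candidates $x,y$ of $\Pi$, there is a set $T\subseteq V(x,y)$ such that $\Pi[x,T,m]\in\D$ for all $m\geq 1$.
\end{itemize}
\end{definition}

Informally, (R2) lets us place candidates very close to $x$ in the direction of $y$. We always write $\bot$ for an added candidate whom every voter ranks last.

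\begin{lemma}[$\star$]
\label{lem:rich}
The following domains are rich: all profiles; the $d$-D Euclidean profiles, for each $d\geq1$; the single-peaked profiles; the single-crossing profiles; and, for odd $n$, the profiles with a transitive majority relation.
\end{lemma}

\section{Equilibrium Existence on Rich Domains}
\label{sec:main}

A \emph{majority system} (a proper and strong simple game) is a family $\W$ of sets of voters that is closed under supersets and contains exactly one of $S$ and $V\setminus S$ for each $S\subseteq V$. We write $x\beats y$ if $V(x,y)\in\W$. Examples are simple majority for odd $n$, weighted majority without ties, and dictatorship. When $\beats$ is transitive, the words \emph{best} and \emph{second-best} refer to this order.

Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\D$ be a rich domain, and let $f$ be a rule for $k\geq2$ parties that is neutral and efficient on $\D$. The following statements are equivalent.
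\begin{itemize}
\item[\textup{(a)}] The rule $f$ is robustly stable on $\D$.
\item[\textup{(b)}] Every election in $\D$ has an equilibrium whenever the parties have office utilities, except that one party may have one ally.
\item[\textup{(c)}] Every election in $\D$ has an equilibrium for all utility functions.
\item[\textup{(d)}] In every election in $\D$, each set of parties or its complement is powerful.
\item[\textup{(e)}] Every election in $\D$ has a necessary president.
\item[\textup{(f)}] There is a majority system such that $\beats$ is transitive in every profile of $\D$, and $f$ always elects the best nominee.
\end{itemize}
\end{theorem}

Sections~\ref{sec:squares}--\ref{sec:upsets} prove the theorem, and Section~\ref{sec:consequences} draws its consequences.

\subsection{Squares}
\label{sec:squares}

\begin{lemma}
\label{lem:positive}
Suppose that the candidates of an election have a linear order such that the highest nominee wins in every scheme. Then the election has a necessary president, and it has an equilibrium for all utility functions.
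\end{lemma}

\begin{proof}
The highest candidate is a necessary president. For the second claim, consider the following game of perfect information. The candidates are called from the highest to the lowest. The party of the called candidate may stop the game, which elects this candidate, or pass. It must stop at its lowest member. Associate with each pure strategy of a party the first candidate at which it stops. Every member of the party arises in this way, and the outcome of the game is the highest of the associated candidates. Backward induction gives a pure Nash equilibrium of this game \citep{Kuhn53}, and the associated candidates form an equilibrium of the election.
\end{proof}

All our counterexamples have the shape of the one in the introduction.

\begin{definition}
A \emph{square} for $f$ is an election with two parties $A=\{a,a'\}$ and $B=\{b,b'\}$ and $k-2$ singleton parties, such that $A$ wins under the nominations $(a,b)$ and $(a',b')$, and loses under $(a,b')$ and $(a',b)$. The square is \emph{simple} if at most one of the singleton parties wins in some scheme.
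\end{definition}

We display a square by its table of winners, with the rows belonging to $A$ and the columns to $B$.

\begin{lemma}
\label{lem:square}
Statements \textup{(a)} and \textup{(d)} each imply that $f$ has no square in $\D$. Statement \textup{(b)} implies that $f$ has no simple square in $\D$. These implications hold for every rule.
\end{lemma}

\begin{proof}
In a square, lower the office utility of $B$ to $-\varepsilon$ on $A$. If $A$ loses, then $A$ gains by switching. If $A$ wins, then $B$ gains by switching. So there is no equilibrium for any $\varepsilon>0$. The same two responses show that neither $\{A\}$ nor its complement is powerful. In a simple square, start instead from the office utilities and make the winning singleton party, if there is one, the ally of $B$. Both responses are again profitable.
\end{proof}

By Lemma~\ref{lem:positive}, statement (f) implies (c) and (e). Clearly (c)$\Rightarrow$(a)$\Rightarrow$(b) and (e)$\Rightarrow$(d). In view of Lemma~\ref{lem:square}, Theorem~\ref{thm:main} follows from the next proposition.

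\begin{proposition}
\label{prop:core}
If $f$ is neutral and efficient on a rich domain $\D$ and has no simple square in $\D$, then \textup{(f)} holds.
\end{proposition}

We prove this by induction on $k$. Since $\D$ is closed under deleting candidates, we may form a square from any $k+2$ candidates of a profile in $\D$.

\subsection{Two Parties}

Let $k=2$. By neutrality, there is a family $\W$ such that $x$ wins against $y$ exactly if $V(x,y)\in\W$. By (R1), every set of voters occurs as $V(x,y)$. Hence $\W$ contains exactly one of any two complementary sets, and $V\in\W$ by efficiency. Define $\beats$ from $\W$ as above.

Suppose that $x\beats y\beats z\beats x$ in some profile of $\D$. Using (R2), replace $x$ by two clones, and name them so that $x'\beats x''$. Then $x'\beats x''\beats y\beats z\beats x'$, so the parties $\{x',y\}$ and $\{x'',z\}$ form a simple square. Hence $\beats$ is a tournament without 3-cycles, and so is transitive, in every profile of $\D$.

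Next, let $S\in\W$ and $S\subseteq S'\subseteq V$. Place candidates $x,y,z$ at $0,2,4$ on the line. Place the voters of $S$ at $1.5$, those of $S'\setminus S$ at $2.5$, and the others at $4$. Then $V(y,x)=V$, $V(x,z)=S$ and $V(y,z)=S'$. From $y\beats x\beats z$ we get $S'\in\W$. Thus $\W$ is a majority system, and (f) holds.

\subsection{Cloning the Best Candidate}

From now on, let $k\geq3$. Define a rule for $k-1$ parties by adding $\bot$ and applying $f$. By efficiency, $\bot$ is never elected. The new rule is neutral and efficient. It has no simple square, since adding $\{\bot\}$ as a party would give one for $f$. By induction, there is a majority system $\W$ such that $\beats$ is transitive throughout $\D$ and
\begin{equation}
\label{eq:bottom}
\text{whenever $\bot$ is a nominee, the best nominee wins.}
\end{equation}
We have to show that the best nominee wins in all other cases too.

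\begin{lemma}
\label{lem:clones}
Let $c$ be the best candidate of $\Pi\in\D$, and suppose that $\Pi[c,T,m]\in\D$ for all $m$. Let $2\leq j\leq k$. If the nominees are $j$ of these clones of $c$ and $k-j$ other candidates of $\Pi$, then the best of the $j$ clones wins.
\end{lemma}

\begin{proof}
We use downward induction on $j$; the second case below does not arise for $j=k$. Let $Z$ be the set of the $k-j$ other nominees. We work in $\Pi[c,T,j+1]$ with $\bot$ added. Name the clones so that $c_0\beats c_1\beats\cdots\beats c_j$. Every voter ranks them in this order or in reverse, and all of them are better than the members of $Z$. Any two sets that consist of $Z$ and $j$ clones are isomorphic, by the bijection that fixes $Z$ and preserves the order of the clones. Let $X=Z\cup\{c_1,\dots,c_j\}$, and suppose that $c_1$ does not win in $X$.

\emph{Case 1: the winner is $c_i$ with $i\geq2$.} If $c_i$ is replaced by $c_0$, the $i$-th best clone still wins, and this is now $c_{i-1}$. If $i\geq3$, let $b=c_{i-1}$. If $i=2$, let $b$ be any member of $X\setminus\{c_1,c_2\}$. Take the members of $X\setminus\{c_i,b\}$, which include $c_1$, as singleton parties. Using \eqref{eq:bottom} for the second column, the winners are
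\[
\wintable{c_i}{c_0}{b}{\bot}{c_i}{c_1}{c_{i-1}}{c_0}
\]
Since $c_{i-1}\in\{b,c_1\}$, this is a simple square, a contradiction.

\emph{Case 2: the winner is some $a\in Z$.} Take the members of $(Z\setminus\{a\})\cup\{c_2,\dots,c_j\}$ as singleton parties. The winners are
\[
\wintable{a}{c_1}{c_0}{\bot}{a}{c_2}{c_0}{c_1}
\]
Indeed, the scheme $(a,c_0)$ is isomorphic to $X$. The scheme $(c_1,c_0)$ contains $j+1$ clones, so the induction hypothesis applies to it. The second column follows from \eqref{eq:bottom}. This is again a simple square.
\end{proof}

\begin{lemma}
\label{lem:toptwo}
In every profile of $\D$ with $k$ candidates, the best or the second-best candidate wins.
\end{lemma}

\begin{proof}
Let $y$ be the best and $x$ the second-best candidate, and suppose that $a\notin\{x,y\}$ wins. Using (R2), replace $y$ by two clones $y'\beats y''$, and add $\bot$. Take the original candidates other than $a$ and $y$ as singleton parties. By Lemma~\ref{lem:clones} and \eqref{eq:bottom}, the winners are
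\[
\wintable{a}{y''}{y'}{\bot}{a}{x}{y'}{y''}
\]
This is a simple square.
\end{proof}

\subsection{Excluding Upsets}
\label{sec:upsets}

Call a profile of $\D$ with $k$ candidates an \emph{upset} if its second-best candidate wins. It remains to show that there are no upsets. We first turn an arbitrary upset into one with only three kinds of votes.

\begin{lemma}
\label{lem:standard}
If there is an upset, then $V$ can be split into possibly empty sets $L,M,R$ with $R\in\W$ such that the following profile is an upset:
\begin{align*}
L&: x_1\succ\dots\succ x_{k-1}\succ y,\\
M&: x_{k-1}\succ\dots\succ x_1\succ y,\\
R&: y\succ x_{k-1}\succ\dots\succ x_1.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Pi$ be an upset with best candidate $y$, second-best candidate $x$, and other candidates $z_1,\dots,z_{k-2}$. Take $T\subseteq V(x,y)$ as in (R2). Since $V\setminus T\supseteq V(y,x)\in\W$, in $\Pi[x,T,k]$ we have $y\beats x_k\beats\cdots\beats x_1$, and these candidates are better than every $z_i$. For $i\in[k-1]$, let
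\[
X_i=\{y\}\cup\{x_1,\dots,x_i\}\cup\{z_i,\dots,z_{k-2}\}.
\]
The set $X_1$ is isomorphic to $\Pi$, so it is an upset. Suppose that $X_i$ is an upset but $X_{i+1}$ is not, for some $i\leq k-2$. Take $x_1,\dots,x_i,z_{i+1},\dots,z_{k-2}$ as singleton parties. We claim that the winners are
\[
\wintable{y}{x_{i+1}}{x_{i+2}}{z_i}{y}{x_i}{x_{i+2}}{x_{i+1}}
\]
The scheme $(y,x_{i+2})$ is isomorphic to $X_{i+1}$, so $y$ wins there by Lemma~\ref{lem:toptwo}. The scheme $(y,z_i)$ is $X_i$. The second row follows from Lemma~\ref{lem:clones}, applied to $\Pi$ without $y$, where $x$ is the best candidate. This is a simple square, a contradiction.

Hence $X_{k-1}$ is an upset. It has the required form with $L=T$, $M=V(x,y)\setminus T$ and $R=V(y,x)$.
\end{proof}

Assume that there is an upset, and fix $L,M,R$ as in Lemma~\ref{lem:standard}.

\paragraph{Profiles With Three Kinds of Votes.}
Consider any axis of candidates. Suppose that $L$ ranks them from left to right, $R$ ranks them from right to left, and all voters in $M$ share a ranking that is single-peaked on this axis. Such a profile is 1-D Euclidean. To see this, place $M$ at $0$. Place its $t$-th choice at $-t$ if this candidate is to the left of its top choice on the axis, and at $t$ otherwise. Then place $L$ to the left and $R$ to the right of all candidates. So every such profile is in $\D$. Since $R\in\W$, candidates further to the right are better.

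For $j\in[k-1]$, let $\Pi_j$ be the profile of this kind with axis $x_1,\dots,x_{k-1},y$ in which the ranking of $M$ is the list $x_{k-1},\dots,x_1$ with $y$ inserted after its first $j$ entries. By Lemma~\ref{lem:standard}, $\Pi_{k-1}$ is an upset. In $\Pi_1$, the candidates $x_{k-1}$ and $y$ are two clones of a rightmost candidate, with $T=L\cup M$. Any number of such clones gives a profile of the same kind. Hence $y$ wins in $\Pi_1$ by Lemma~\ref{lem:clones}. We can therefore fix $j\in\{2,\dots,k-1\}$ such that
\[
\text{$y$ wins in $\Pi_{j-1}$, and $x_{k-1}$ wins in $\Pi_j$.}
\]

\paragraph{The Final Square.}
Consider the profile of the same kind with axis
\[
x_0,\ x_1,\ \dots,\ x_{k-1},\ p',\ p,\ q.
\]
The ranking of $M$ is obtained from the list $x_{k-1},\dots,x_1,x_0$ by inserting $p'\succ p$ after the $j$-th entry of this list and $q$ after its $(j+1)$-th entry. This ranking is single-peaked on the axis. Let $Z=\{x_1,\dots,x_{k-2}\}$, which is non-empty. We know the winners of four sets.
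\begin{itemize}
\item $Z\cup\{x_{k-1},p\}$ is isomorphic to $\Pi_j$, so $x_{k-1}$ wins.
\item $Z\cup\{x_0,q\}$ is isomorphic to $\Pi_j$, so $x_{k-2}$ wins.
\item $Z\cup\{x_0,p'\}$ is isomorphic to $\Pi_{j-1}$, so $p'$ wins.
\item In $Z\cup\{p',p\}$, the candidates $p'$ and $p$ are clones of a rightmost candidate with $T=L\cup M$. As for $\Pi_1$, Lemma~\ref{lem:clones} shows that $p$ wins.
\end{itemize}
By Lemma~\ref{lem:toptwo}, the winner of $Z\cup\{p,q\}$ is $q$ or $p$. If it is $q$, take the members of $Z$ as singleton parties; this gives the left table below. If it is $p$, add $\bot$ and take the members of $(Z\setminus\{x_1\})\cup\{p\}$ as singleton parties; by \eqref{eq:bottom}, this gives the right table.
\[
\wintable{q}{p'}{p}{x_0}{q}{x_{k-2}}{p}{p'}
\qquad\qquad
\wintable{x_{k-1}}{q}{x_1}{\bot}{x_{k-1}}{p}{p}{q}
\]
Both are simple squares. This contradiction shows that there is no upset, which completes the proofs of Proposition~\ref{prop:core} and Theorem~\ref{thm:main}.\hfill$\square$

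\subsection{Consequences}
\label{sec:consequences}

A \emph{two-horse race} is a profile in which all voters put the same two nominees in the first two positions and agree on the order of the others.

\begin{corollary}
\label{cor:condorcet}
Let $n$ be odd, and let $f$ be neutral and efficient on a rich domain $\D$. Suppose that $f$ is anonymous, or that it decides two-horse races by simple majority. Then $f$ is robustly stable on $\D$ if and only if no profile of $\D$ has a majority cycle and $f$ always elects the Condorcet winner.

In particular, on the 1-D Euclidean, single-peaked and single-crossing domains, such a rule is robustly stable if and only if it always elects the Condorcet winner.
\end{corollary}

\begin{proof}
Sufficiency is the implication (f)$\Rightarrow$(a). For necessity, let $\W$ be the majority system in (f). We show that it is simple majority. By (R1), $\D$ contains all two-horse races, and $f$ decides them according to $\W$. This settles the case where $f$ decides them by simple majority. If $f$ is anonymous, membership in $\W$ depends only on size. A set of fewer than $n/2$ voters then cannot be in $\W$, since its complement would be in $\W$ too. So $\W$ consists of the sets of more than $n/2$ voters.
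\end{proof}

Thus, for odd $n$, the profiles with a transitive majority relation form the largest rich domain that admits an anonymous, neutral, efficient and robustly stable rule. This parallels the theorem of \citet{DM20}, with equilibrium existence in place of strategy-proofness and independence of irrelevant alternatives. With two or more spatial dimensions, only dictatorships remain.

\begin{corollary}[$\star$]
\label{cor:plane}
For $d\geq2$, a neutral and efficient rule is robustly stable on the $d$-D Euclidean domain if and only if it is dictatorial there.
\end{corollary}

\begin{remark}
On a line, ordinary ideological motives suffice to destroy the equilibria. Embed a 1-D Euclidean simple square in $[0,1]$. Give each party an ideal point in $[0,1]$, and subtract from its office utility $\varepsilon\in(0,1)$ times the distance from this point to the winner. Put the ideal point of $B$ at the winning singleton candidate, if there is one. The deviations in the proof of Lemma~\ref{lem:square} remain profitable, so there is no equilibrium.
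\end{remark}

\begin{remark}
\label{rem:ties}
For rules such as Plurality and Borda, the counterexamples do not depend on tie-breaking. Take a 1-D Euclidean profile with a Condorcet winner who is not among the winners. Replace each voter by a large block of identical voters. With nearly equal block sizes, the Condorcet winner stays the same and still loses. As long as each block votes as a unit, a tie for first place imposes one of finitely many non-trivial linear equations on the block sizes, and we can choose sizes that satisfy none of them. Treating the blocks as voters, Proposition~\ref{prop:core} gives a simple square with a unique winner in each scheme.
\end{remark}

\section{Equilibrium Existence for Unrestricted Preferences}

An election law may treat parties unequally, for example by favouring the incumbent. For unrestricted preferences and efficient rules, this freedom does not help.

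\begin{theorem}
\label{thm:dictator}
Let $f$ be an efficient rule for $k\geq2$ parties on the domain of all profiles, not necessarily neutral. Then each of the statements \textup{(a)}, \textup{(c)}, \textup{(d)} and \textup{(e)} of Theorem~\ref{thm:main} holds if and only if $f$ is dictatorial.
\end{theorem}

A dictatorship satisfies all four statements by Lemma~\ref{lem:positive}, and each of them excludes squares by Lemma~\ref{lem:square}. We prove by induction on $k$ that an efficient rule without squares is dictatorial. The base case is a version of the ultrafilter argument for Arrow's theorem \citep{KS72}.

\begin{lemma}
\label{lem:twodict}
An efficient rule for two parties without squares is dictatorial.
\end{lemma}

\begin{proof}
Let $\W_A$ consist of the sets $S$ such that party $A$ wins when exactly the voters in $S$ prefer its nominee. Define $\W_B$ in the same way. Then $V\in\W_A\cap\W_B$, and $S\in\W_A$ if and only if $V\setminus S\notin\W_B$.

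Let $S_1,S_3\in\W_A$ and $S_2\in\W_B$. We claim that $S_1\cap S_2\cap S_3\neq\emptyset$. Otherwise, prescribe $V(a,b)=S_1$, $V(b,a')=S_2$, $V(a',b')=S_3$ and $V(b',a)=V$. No voter lies in all of these sets or in none of them. So each voter's four comparisons are acyclic and extend to a ranking, and we obtain a square.

Taking $S_2=V$ shows that $S\in\W_A$ implies $V\setminus S\notin\W_A$, that is, $S\in\W_B$. By symmetry, $\W_A=\W_B$. For $S,S'\in\W_A$, the claim now gives $V\setminus(S\cap S')\notin\W_A$, so $S\cap S'\in\W_A$. Hence the intersection of all sets in $\W_A$ belongs to $\W_A$, and so it is non-empty. Any voter in it is a dictator.
\end{proof}

Now let $k\geq3$. For each party $B$, fixing its nominee to be $\bot$ gives an efficient rule without squares for the other parties. By induction, this rule has a dictator $d_B$.

\begin{lemma}
\label{lem:lift}
Suppose that the nominee $a$ of party $A$ wins. Let $b$ be the nominee of another party $B$, and let $Z$ be the set of the remaining nominees. If $d_B$ prefers some member of $Z$ to $a$, then
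\begin{itemize}
\item[\textup{(i)}] $A$ still wins if $a$ is replaced by any candidate $a'$ whom $d_B$ prefers to all of $Z$, and
\item[\textup{(ii)}] $d_B$ prefers some member of $Z$ to $b$.
\end{itemize}
\end{lemma}

\begin{proof}
If $B$ nominates $\bot$, then $a$ loses and $a'$ wins. If $a'$ lost against $b$, we would have a square. This proves (i). If (ii) failed, we could place $a'$ directly below $b$ in every vote. By (i), this dominated candidate would win.
\end{proof}

\begin{lemma}
\label{lem:same}
The voter $d_B$ is the same for all parties $B$.
\end{lemma}

\begin{proof}
First let $k\geq4$, and suppose that $d_B\neq d_E$ for parties $B$ and $E$. Consider an election with $B=\{b,b'\}$, $E=\{e\}$, two further parties $\{a,a'\}$ and $\{x\}$, and otherwise singletons. Every vote begins with $a,a',x$ in some order and ends with $b\succ e\succ b'$. Voter $d_E$ ranks $a\succ x\succ a'$, and voter $d_B$ ranks $a'\succ x\succ a$. If $b$ is nominated, then $d_E$ decides, and if $b'$ is nominated, then $d_B$ decides. This is a square.

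Now let $k=3$, with parties $A,B,E$ and nominees $a,b,e$, and suppose that $d_E\neq d_A$. In the following profiles, the first ranking is that of $d_E$ and the second is that of all other voters, including $d_A$:
\[
\Sigma_1=(bae,\ aeb),\qquad \Sigma_2=(eab,\ bea),\qquad \Sigma_3=(abe,\ eba).
\]
In $\Sigma_1$, the nominee $e$ is dominated. The nominee $b$ cannot win, by Lemma~\ref{lem:lift}(ii) with $A$ as the other party. So $a$ wins. Since $d_E$ prefers $b$ to $a$, Lemma~\ref{lem:lift}(i) with $E$ as the other party shows that $A$ wins in $\Sigma_3$.

In $\Sigma_2$, the nominee $a$ is dominated. The nominee $b$ cannot win, by Lemma~\ref{lem:lift}(ii) with $E$ as the other party. So $e$ wins. Since $d_A$ prefers $b$ to $e$, Lemma~\ref{lem:lift}(i) with $A$ as the other party shows that $E$ wins in $\Sigma_3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dictator}]
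Let $d$ be the voter from Lemma~\ref{lem:same}. Lemma~\ref{lem:lift} has two consequences.
\begin{itemize}
\item[(F1)] The winner is one of the first two choices of $d$ among the nominees. Otherwise, (ii) fails when $b$ is her first choice.
\item[(F2)] If the second choice of $d$ wins, then its party also wins with any candidate whom $d$ prefers to all other nominees. This is (i), with $b$ her last choice.
\end{itemize}
In this proof, an \emph{upset} is a profile in which the second choice of $d$ wins. Suppose that there is one. Let $y$ and $b$ be the first and last choice of $d$ in it. Give their parties additional candidates $y'$ and $b'$, respectively. The ranking of $d$ now begins with $y\succ b'\succ y'$, and all other voters rank $y'$ first and $b'$ last. Then $y$ loses under $(y,b)$. Under $(y',b)$, candidate $y'$ wins by efficiency. Under $(y,b')$, candidate $y$ wins by (F1), because $y$ dominates $b'$. As there is no square, $y'$ wins under $(y',b')$, so this scheme is another upset.

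In terms of rankings of parties, we have shown that the following operation preserves upsets. Voter $d$ moves her last party to the front. Every other voter moves the old first choice of $d$ to the front, and the new first choice of $d$ to the end.

For an ordering $\pi=(\pi_1,\dots,\pi_k)$ of the parties, let $\Gamma(\pi)$ be the profile in which $d$ votes $\pi$ and everybody else votes $(\pi_2,\dots,\pi_k,\pi_1)$. After $t\in[k-1]$ operations, every vote other than that of $d$ begins with her choices number $2,\dots,t+1$, in this order, and ends with her first choice. So $k-1$ operations produce an upset of the form $\Gamma(\pi)$. Each further operation rotates $\pi$ by one position. Hence $\Gamma(\pi')$ is an upset for every cyclic rotation $\pi'$ of $\pi$.

Write $\pi=(B,A,Z)$, where $Z$ lists the remaining parties. Make these singletons, let $A=\{a,a'\}$ and $B=\{b,b'\}$, and consider the votes
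\begin{align*}
d&: a\succ b\succ a'\succ Z\succ b',\\
\text{all others}&: Z\succ b\succ a'\succ b'\succ a.
\end{align*}
Under $(a,b)$, party $A$ wins, by (F2) applied to $\Gamma(B,A,Z)$. Under $(a',b')$, it wins because $b'$ is last among the nominees in every vote, so $d$ decides. Under $(a',b)$, it loses because $b$ dominates $a'$. Under $(a,b')$, it loses because the profile is the upset $\Gamma(A,Z,B)$. This is a square, a contradiction. So there is no upset, and $d$ is a dictator by (F1).
\end{proof}

\section{Parties That Only Want to Win}
\label{sec:office}

We now turn to the exact office utilities.

\paragraph{Elimination Rules.}
An \emph{elimination rule} proceeds in $k-1$ rounds. In each round, it removes the lowest remaining nominee according to a linear order of the candidates not removed so far. This order may depend on the votes and on the sequence of nominees already removed, but not on which other candidates were nominated. The last remaining nominee wins.

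\begin{proposition}
\label{prop:elimination}
Under an elimination rule and office utilities, every sequence of profitable deviations is finite. In particular, the rule is stable.
\end{proposition}

\begin{proof}
Suppose that a scheme leads to the removal of $e_1,\dots,e_{k-1}$, in this order. Let $h_s$ be the position of $e_s$, counted from the bottom, in the order used in round $s$. Suppose that the party of $e_t$ switches to a candidate $c$ and wins. Since $c$ is never removed, induction on $s$ shows that each round $s<t$ uses the same order as before and still removes $e_s$. Round $t$ therefore also uses the same order as before. It now removes a nominee who previously survived this round, and who is thus higher than $e_t$. So $(h_1,\dots,h_{k-1})$ increases lexicographically.
\end{proof}

\begin{example}
In voting by successive vetoes (cf.\ \citealp{Mue78}), round $t$ uses the ranking of a fixed voter $v_t$. This rule is neutral. It is efficient, because a nominee cannot be removed while someone she dominates remains. It is not dictatorial if $k\geq3$ and $v_1\neq v_2$. Yet it is stable on all profiles, so robustness cannot be dropped from Theorem~\ref{thm:dictator}.
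\end{example}

\begin{example}
Let $k=3$, let $n$ be odd, and consider single-peaked profiles. First remove the nominee $z$ who is last in the majority order. Of the other two, elect the one whom more voters prefer to $z$, breaking a tie by majority. This elimination rule is anonymous, neutral and efficient. For two votes $x\succ y\succ z$ and one vote $y\succ z\succ x$, it elects $y$, although $x$ is the Condorcet winner. So robustness cannot be dropped from Corollary~\ref{cor:condorcet} either.
\end{example}

\paragraph{Single-Peaked Profiles.}
In the last example, a nominee whom nobody ranks first overturns a majority. The rules commonly used in presidential elections do not allow this. A rule satisfies the \emph{majority criterion} if it elects any nominee who is ranked first by more than half of the voters. It \emph{ignores unsupported nominees} if it is defined for every non-empty subset of the $k$ parties, and deleting a nominee whom nobody ranks first never changes the winner. Plurality, the two-round system and instant runoff have both properties when ties are broken by a fixed order of the parties. For odd $n$, so does the rule that elects the Condorcet winner of a single-peaked profile.

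\begin{theorem}
\label{thm:office}
Let $n$ be odd, and let $f$ satisfy the majority criterion on single-peaked profiles. Suppose that $f$ ignores unsupported nominees on these profiles, or that $k=3$. Then $f$ is stable on the single-peaked domain if and only if it always elects the Condorcet winner there.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:positive}. For necessity, take a single-peaked profile $\Pi$ in which the winner $x$ differs from the Condorcet winner $y$. If $f$ ignores unsupported nominees, choose $\Pi$ with as few parties as possible. We claim that
\begin{itemize}
\item[($*$)] $f$ elects the Condorcet winner in every single-peaked profile on the parties of $\Pi$ in which some nominee is ranked first by nobody.
\end{itemize}
If $f$ ignores unsupported nominees, delete that nominee, who is not the Condorcet winner, and use minimality. If $k=3$, one of the other two nominees is ranked first by a majority.

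Let $L$, $Y$ and $R$ be the sets of voters whose top candidate is to the left of $y$, equal to $y$, and to the right of $y$, respectively. Both $L\cup Y$ and $Y\cup R$ are majorities. By the majority criterion, $Y$ is not, so $L$ and $R$ are non-empty. Let $\ell$ and $r$ be the left and right neighbours of $y$ on the axis. By symmetry, assume that $x$ is to the left of $y$; possibly $x=\ell$.

Add a candidate $y'$ to the party of $y$ and a candidate $x'$ to the party of $x$. Place them so that $\ell,y',y,x',r$ are consecutive on the axis, and extend the votes as follows.
\begin{itemize}
\item A voter in $L$ replaces $y$ by $y'\succ y\succ x'$. If her top candidate was $\ell$, she then moves $y'$ to the top.
\item A voter in $R$ replaces $y$ by $x'\succ y\succ y'$. If her top candidate was $r$, she then moves $x'$ to the top.
\item A voter in $Y$ replaces $y$ by $y\succ x'\succ y'$.
\end{itemize}
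All votes are single-peaked on the new axis. Under $(x,y')$, nobody ranks $\ell$ first among the nominees. Under $(x',y')$ and $(x',y)$, nobody ranks $r$ first. The Condorcet winners of these three schemes are $y'$, $x'$ and $y$, respectively: in each case, $Y\cup R$ prefers this nominee to all nominees on its left, and $L\cup Y$ prefers it to all nominees on its right. By ($*$), the winners are
\[
\wintable{x}{x'}{y}{y'}{x}{y'}{y}{x'}
\]
In each scheme, one of the two parties loses and can win by switching, so there is no equilibrium. If $\Pi$ has fewer than $k$ parties, add the missing ones as singletons, in a common order at the bottom of all votes. This preserves single-peakedness and changes no winner.
\end{proof}

\paragraph{Party-Aligned Single-Peaked Profiles.}
\citet{FKLST25} call an election \emph{party-aligned single-peaked} if there is an order of the parties such that each vote is single-peaked on some axis that lists the parties as blocks in this order. This condition involves the partition into parties, so Theorem~\ref{thm:main} does not apply to it. However, their two-party counterexample for Plurality extends to all anonymous, efficient rules.

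\begin{corollary}[$\star$]
\label{cor:pasp}
Let $n\geq2$. For every anonymous, efficient rule, some party-aligned single-peaked election has no equilibrium under the office utilities.
\end{corollary}

\section{Discussion}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{3.1cm}p{5.7cm}p{5.7cm}}
\toprule
\textbf{Domain} & \textbf{Robustly stable rules} & \textbf{Stable rules}\\
\midrule
Single-peaked, odd $n$
& Only Condorcet, among anonymous, neutral, efficient rules [Cor.~\ref{cor:condorcet}]
& Only Condorcet, among rules that satisfy the majority criterion and ignore unsupported nominees [Thm.~\ref{thm:office}]\\
Euclidean, $d\geq2$
& Only dictatorships, among neutral, efficient rules [Cor.~\ref{cor:plane}]
& Include all elimination rules [Prop.~\ref{prop:elimination}]\\
Unrestricted
& Only dictatorships, among efficient rules [Thm.~\ref{thm:dictator}]
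& Include all elimination rules [Prop.~\ref{prop:elimination}]; none is anonymous and efficient if $n\geq2$ [Cor.~\ref{cor:pasp}]\\
\bottomrule
\end{tabular}
\caption{Deterministic single-winner rules that guarantee pure equilibrium nominations.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects our results. On a line, once losing parties may care who wins, the instability observed for Plurality is shared by every anonymous, neutral, efficient rule that ever misses the Condorcet winner. Under the assumptions of Theorems~\ref{thm:main} and~\ref{thm:dictator}, there is also no intermediate degree of robustness: a rule that guarantees equilibria for almost purely office-motivated parties guarantees them for all parties.

Several questions remain. We have not classified the stable rules under exact office utilities, and it would be interesting to know how far they go beyond elimination rules. Our proof of Theorem~\ref{thm:main} uses neutrality, so the classification of non-neutral rules on restricted domains is open. The proof also lets a party have candidates far apart on the axis. It therefore does not determine which rules are robustly stable when each party occupies its own interval. Finally, one could ask our question for rules that return lotteries.

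\appendix

\section{Missing proofs from Section~\ref{sec:domains}}

\begin{proof}[Proof of Lemma~\ref{lem:rich}]
Each of the listed domains contains the 1-D Euclidean profiles and is closed under renaming and deleting candidates. To add $\bot$, place it far away in the Euclidean case and at an end of the axis in the single-peaked case. In the other cases, adding $\bot$ clearly preserves the defining property. This gives (R1).

For the domain of all profiles, the single-crossing profiles and the profiles with a transitive majority relation, (R2) holds with $T=\emptyset$. Indeed, the clones are then ranked unanimously among themselves, and each of them compares with the other candidates as $x$ did.

For a single-peaked profile, orient the axis so that $x$ is to the left of $y$. Replace $x$ on the axis by $x_1,\dots,x_m$, from left to right. Let $T$ be the set of voters whose top candidate is strictly to the left of $x$. These voters prefer $x$ to $y$, and $\Pi[x,T,m]$ is single-peaked on the new axis.

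For a Euclidean profile, identify voters and candidates with their positions. All preferences are strict, so we may move the voters slightly to ensure that $(v-x)\cdot(y-x)\neq0$ for every $v$. Let $T$ be the set of voters for whom this product is negative. The squared distance from $v$ to $x+t(y-x)$ is
\[
\|v-x\|^2-2t\,(v-x)\cdot(y-x)+t^2\|y-x\|^2.
\]
For $v\in T$, it is strictly increasing for all $t\geq0$, so $T\subseteq V(x,y)$. For $v\notin T$, it is strictly decreasing near $t=0$. Given $m$, placing $x_i$ at $x+i\delta(y-x)$ for a sufficiently small $\delta>0$ therefore realises $\Pi[x,T,m]$.
\end{proof}

\section{Missing proofs from Sections~\ref{sec:main} and~\ref{sec:office}}

\begin{proof}[Proof of Corollary~\ref{cor:plane}]
Dictatorships are robustly stable by Lemma~\ref{lem:positive}. Conversely, let $\W$ be the majority system given by Theorem~\ref{thm:main}. If $x,y,z$ are the corners of an equilateral triangle, all six rankings of them occur in the plane. So $\beats$ is transitive in every profile with three candidates.

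Let $S,S'\in\W$. Let the voters in $S\cap S'$ rank $x\succ y\succ z$, those in $S\setminus S'$ rank $z\succ x\succ y$, those in $S'\setminus S$ rank $y\succ z\succ x$, and the others rank $z\succ y\succ x$. Then $x\beats y\beats z$, so $S\cap S'=V(x,z)\in\W$. Hence the intersection of all sets in $\W$ is in $\W$, and is non-empty. A voter in this intersection prefers the best nominee to every other nominee, so she is a dictator.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pasp}]
Every election with two parties is party-aligned single-peaked \citep[Corollary~1]{FKLST25}. Add $k-2$ singleton parties, ranked in a common order at the bottom of all votes. The election remains party-aligned single-peaked, since they can be appended in this order at the same end of every voter's axis. An efficient rule never elects the added parties, so it induces an efficient rule for two parties. This rule is anonymous, and so is not dictatorial, as $n\geq2$. By Lemma~\ref{lem:twodict}, it has a square. In each scheme of this square, one of the two parties loses and can win by switching.
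\end{proof}

\end{document}
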